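# Duality of linear conic problems over cones with a compact symmetry group

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shapiro and Nemirovski showed that the duality theorem of linear programming holds over a finite dimensional closed convex cone only if the cone is polyhedral. We extend their theorem to cones invariant under a compact group $G$. The infinitesimal symmetries of the cone generate redundant linear equations, and we call a problem saturated if its linear constraints already contain them. Every problem can be saturated without changing its cone or its feasible set. We prove that the duality theorem holds for all saturated problems if and only if the faces of the cone form finitely many $G$-orbits. The trivial group gives the original theorem. The main step is to show that there are finitely many orbits of faces exactly when, at every point, the sum of the radial cone and the tangent space to the orbit is closed.

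**Key words:** conic duality, duality gap, radial cone, compact group, orbits of faces.

## 1 Introduction

We study the linear conic problem

$$(P)\qquad \underset{x\in\mathcal X}{\rm Min}\ \langle c,x\rangle\ \text{ subject to }\ Ax+b=0,\ x\in K,$$

together with its Lagrangian dual

$$(D)\qquad \underset{y\in\mathcal Y}{\rm Max}\ \langle b,y\rangle\ \text{ subject to }\ A^*y+c\in K^*.$$

The spaces $\mathcal X,\mathcal Y$ are finite dimensional and Euclidean, $A:\mathcal X\to\mathcal Y$ is linear, and $K$ is a closed convex cone with dual cone $K^*$. An infeasible $(P)$ has value $+\infty$ and an infeasible $(D)$ has value $-\infty$, so that always ${\rm val}(P)\ge{\rm val}(D)$. Shapiro and Nemirovski [16] considered two properties:

(A) Feasibility of at least one of $(P)$, $(D)$ implies ${\rm val}(P)={\rm val}(D)$.

(B) Feasibility of both $(P)$ and $(D)$ implies ${\rm val}(P)={\rm val}(D)$.

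They proved that (A) holds for all data iff every radial cone $\mathcal R_K(x):=K+\mathbb Rx$, $x\in K$, is closed, and that this happens iff $K$ is polyhedral. Related characterizations of polyhedrality go back to Mirkil [9] and Klee [7]. Property (B) was studied further by Zălinescu [18] and Lourenço [8].

This theorem does not distinguish the semidefinite cone from any other nonpolyhedral cone. We obtain a theorem that does, by taking symmetry into account.

Let $G$ be a compact group of orthogonal transformations of $\mathcal X$ that preserve $K$, and hence $K^*$. (Any compact linear group is orthogonal for a suitable scalar product.) Its Lie algebra $\mathfrak g$ consists of skew-adjoint mappings. No symmetry of $A,b,c$ is assumed.

Let $x\in K$ and $s\in K^*$ satisfy $\langle s,x\rangle=0$. For $H\in\mathfrak g$ the function $t\mapsto\langle s,e^{tH}x\rangle$ is minimal at $t=0$, and so

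$$\langle Hs,x\rangle=0\quad\text{and}\quad\langle Hs,Hx\rangle\le0. \tag{1}$$

Every feasible point of $(P)$ is orthogonal to the space

$$S:=\{A^*y:\ \langle b,y\rangle=0\}.$$

By (1) it is also orthogonal to $Hs$ for $s\in S\cap K^*$. We call $(P)$ *saturated* if

$$Hs\in S\quad\text{for all } H\in\mathfrak g,\ s\in S\cap K^*. \tag{2}$$

If (2) fails for some $H$ and $s$, we can append the redundant equation $\langle Hs,x\rangle=0$, which increases $\dim S$. After at most $\dim\mathcal X$ such steps the problem is saturated, and its cone, objective and feasible set are unchanged. Our main result determines the cones for which saturation restores the duality theorem of linear programming.

**Theorem 1** *For $K$ and the compact group $G$ as above, the following are equivalent.*

(i) *The faces of $K$ form finitely many $G$-orbits.*

(ii) *The cone $\mathcal R_K(x)+\mathfrak gx$ is closed for every $x\in K$.*

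(iii) *Property* (A) *holds for all saturated problems over $K$.*

(iv) *Property* (B) *holds for all saturated problems over $K\times\mathbb R_+$, where $G$ acts trivially on the second factor.*

*If these conditions hold, the dual of every saturated problem with finite value has an optimal solution. If they fail, there are saturated problems over $K$ for which $({\rm val}(P),{\rm val}(D))$ equals $(+\infty,0)$ and $(0,-\infty)$.*

For the trivial group every problem is saturated and (i) means that $K$ is polyhedral, so we recover the theorem of [16]. For other groups, (i) is satisfied by the semidefinite, Lorentz, spectral norm and nuclear norm cones. When (i) fails, the gap found in [16] can be realized within the smaller class of saturated problems.

The closest work on removing duality gaps is the facial reduction of Borwein and Wolkowicz [2] and the extended dual of Ramana [12], which were connected in [13]. Pataki [10] constructed extended duals for nice cones using their tangent spaces. Pólik and Terlaky [11] treated symmetric cones, and Hu [6] gave an exact dual over Lorentz cones that uses only the original blocks and fixed linear mappings. Tunçel and Wolkowicz [17] studied regularization by changing the representation of the constraints. The first relation in (1) is a known bilinear complementarity relation [15, 5].

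The implication from closedness to zero gap follows the pattern of these works, and for symmetric cones we do not claim it as new. Our contribution is the equivalence for arbitrary cones and compact groups, above all that of (i) and (ii). We prove that equivalence in section 3 and derive the duality statements in section 4. We do not address the characterization of (B) for $K$ itself.

## 2 Preliminary results

We use standard facts about faces and relative interiors from [14]. We write ${\rm sp}$ for linear span, ${\rm lin}$ for lineality space, and $F_x$ for the face with $x\in{\rm ri}\,F_x$. Every face satisfies $F=K\cap{\rm sp}\,F$. Put

$$F^\triangle:=K^*\cap F^\perp,\qquad W_F:=(F^\triangle)^\perp,\qquad M_F:=W_F\cap F^\perp .$$

Thus $\mathcal X$ is the orthogonal sum of ${\rm sp}\,F$, $M_F$ and ${\rm sp}\,F^\triangle$. Let $P_F$ and $\pi_F$ be the orthogonal projections onto the first and the last summand.

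For $x\in{\rm ri}\,F$ we have $\mathcal R_K(x)=K+{\rm sp}\,F$. Its closure is the tangent cone $T_K(x)=(F^\triangle)^*$, and ${\rm lin}\,T_K(x)=W_F$.

The face $F$ is *exposed* if $F=K\cap W_F$. In that case $F=K\cap s^\perp$ for all $s\in{\rm ri}\,F^\triangle$. The mapping $F\mapsto F^\triangle$ is a bijection between the exposed faces of $K$ and those of $K^*$, and it commutes with $G$.

We also use Moreau's decomposition: every $z\in\mathcal X$ is uniquely of the form $x-s$ with $x\in K$, $s\in K^*$, $\langle s,x\rangle=0$, and $x,s$ depend continuously on $z$.

Let $G_F:=\{g\in G:gF=F\}$, let $\mathfrak g_F$ be its Lie algebra, and fix a complement $\mathfrak m_F$ of $\mathfrak g_F$ in $\mathfrak g$. For a given $F$ and $z\in\mathcal X$, define $\Lambda_z:\mathfrak m_F\to M_F$ by letting $\Lambda_zH$ be the $M_F$-component of $Hz$. By (1), for $z\in{\rm sp}\,F$ and $s\in{\rm sp}\,F^\triangle$,

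$$\mathfrak gz\subset W_F,\qquad \mathfrak gs\subset F^\perp,\qquad \langle Hs,H'z\rangle=\langle\Lambda_sH,\Lambda_zH'\rangle\quad(H,H'\in\mathfrak m_F). \tag{3}$$

**Lemma 1** *Let $F$ be a face and $H\in\mathfrak g$. Either of the following conditions implies $H\in\mathfrak g_F$:*

(a) *$\lambda z-Hz\in K+{\rm ri}\,F$ for some $z\in{\rm sp}\,F$ and some real $\lambda\ne0$;*

(b) *$Hx\in K+{\rm sp}\,F$ for some $x\in{\rm ri}\,F$.*

**Proof.** In case (a) put $q:=\lambda z-Hz$. Changing the signs of $\lambda$, $H$ and $z$ if necessary, we may assume $\lambda>0$. Then

$$z=\int_0^\infty e^{-\lambda t}e^{tH}q\,dt\in K\cap{\rm sp}\,F=F.$$

Since $F$ is a face, the integral over any subinterval also lies in $F$. Since $F$ is closed, $e^{tH}q\in F$ for all $t\ge0$. In particular $q\in F$, and together with $q\in K+{\rm ri}\,F$ this gives $q\in{\rm ri}\,F$. The face $e^{tH}F$ thus has a relative interior point in $F$ and has the same dimension as $F$. Hence $e^{tH}F=F$.

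In case (b), $\lambda x+Hx\in K+{\rm ri}\,F$ for large $\lambda$, so (a) applies to $-H$. ∎

By (b), $\Lambda_x$ is injective for $x\in{\rm ri}\,F$. We call $F$ *regular* if $\dim\mathfrak m_F=\dim M_F$. Equivalently, $W_F={\rm sp}\,F+\mathfrak gx$ for one, and then for every, $x\in{\rm ri}\,F$.

**Lemma 2** *Let $x\in{\rm ri}\,F$. The cone $\mathcal R_K(x)+\mathfrak gx$ is closed iff $F$ is regular and $K+W_F$ is closed. In that case $F$ is exposed.*

**Proof.** The cone equals $K+V$, where $V:={\rm sp}\,F+\mathfrak gx\subset W_F$. This gives the "if" part. By Lemma 1(b), $K\cap V=F$.

Suppose $K+V$ is closed, so that it equals $T_K(x)$. For $w\in W_F$ write $\pm w=q_\pm+v_\pm$ with $q_\pm\in K$ and $v_\pm\in V$. Then $q_++q_-\in K\cap V=F$, so $q_+\in F$ and $w\in V$. Hence $V=W_F$, and all assertions follow. ∎

**Lemma 3** *Let $F$ be regular and exposed, and let $x\in{\rm ri}\,F$.*

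(a) *There is $\gamma>0$ such that $\|\Lambda_fH\|\ge\gamma d\|H\|$ for all $H\in\mathfrak m_F$, whenever $d>0$ and $f-dx\in F$.*

(b) *For every $y\in{\rm sp}\,F$ there are a basis $\{H_i\}$ of $\mathfrak m_F$ and real numbers $\mu_i$ such that $H_i(y-\mu_ix)\in{\rm sp}\,F$.*

**Proof.** Fix $s\in{\rm ri}\,F^\triangle$. The faces $F$ and $F^\triangle$ have the same stabilizer. Lemma 1(b), applied to $K$ and to $K^*$, and regularity show that $\Lambda_x$ and $\Lambda_s$ are bijective. For $z\in{\rm sp}\,F$ consider the form

$$B_z(H,H'):=\langle s,HH'z\rangle=-\langle\Lambda_sH,\Lambda_zH'\rangle$$

on $\mathfrak m_F$. It is symmetric, because $[H,H']\in\mathfrak g$ and $s\perp\mathfrak gz$. By (1) it is positive semidefinite for $z\in F$. The form $B_x$ is nondegenerate, hence positive definite. Now (a) follows from

$$dB_x(H,H)\le B_f(H,H)\le\|\Lambda_s\|\,\|H\|\,\|\Lambda_fH\|.$$

For (b), diagonalize $B_y$ with respect to $B_x$. This gives a basis with $B_{y-\mu_ix}(\cdot,H_i)=0$. Since $\Lambda_s$ is onto, $\Lambda_{y-\mu_ix}H_i=0$. ∎

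## 3 Discussion of radial cones

The next result extends [16, Proposition 2].

**Proposition 1** *Conditions* (i) *and* (ii) *of Theorem 1 are equivalent. They hold for $K$ iff they hold for $K^*$.*

The harder implication is from (ii) to (i). It rests on the fact that, under (ii), infinitesimal symmetries of $K$ project to infinitesimal symmetries of every face.

**Lemma 4** *Suppose that $K$ is pointed and satisfies* (ii). *Let $F$ be a face. For $H\in\mathfrak g$ let $H_F$ be the restriction of $P_FH$ to ${\rm sp}\,F$. Then:*

(a) *$e^{tH_F}F=F$ for all $t\in\mathbb R$ and $H\in\mathfrak g$;*

(b) *if $E\subset F$ is a face and $x\in{\rm ri}\,E$, then $\pi_E({\rm sp}\,F)\subset{\rm sp}\,F$ and $W_E\cap{\rm sp}\,F={\rm lin}\,T_F(x)$.*

**Proof.** By Lemma 2, every face $E$ is regular and exposed, and the cone $\pi_E(K)$ is closed and pointed.

For a given $F$, (a) implies (b). Indeed, $W_E={\rm sp}\,E+\mathfrak gx$, so (a) gives

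$$P_FW_E\subset{\rm lin}\,T_F(x)\subset W_E.$$

This proves the second assertion of (b). It also shows that the self-adjoint mapping $P_F$ commutes with $\pi_E$, which proves the first.

We prove (a) by induction on $\dim F$. The mapping $H_F$ is skew-adjoint, so it vanishes if $\dim F\le1$. Let $\dim F\ge2$. At almost every point $y$ of the relative boundary $\partial F$ there is a unique outer unit normal $\sigma\in{\rm sp}\,F$. It suffices to show that

$$\sigma\perp\mathfrak gy\quad\text{for almost every }y\in\partial F. \tag{4}$$

To see this, take a smooth compactly supported $\varphi$ on ${\rm sp}\,F$ and put $\varphi_t:=\varphi\circ e^{tH_F}$. Since $H_F$ has zero trace, (4) and the divergence theorem give

$$\frac d{dt}\int_F\varphi_t=\int_{\partial F}\varphi_t(y)\langle\sigma,Hy\rangle=0.$$

The closed convex sets $F$ and $e^{tH_F}F$, which have interior in ${\rm sp}\,F$, then differ by a null set. Hence they coincide.

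Let $y\in\partial F$ have a unique normal $\sigma$, and put $E:=F_y$. Then $y\neq0$, because $F$ is pointed. The hyperplane ${\rm lin}\,T_F(y)$ of ${\rm sp}\,F$ lies in $W_E$, while $F\not\subset W_E$ because $E$ is exposed. Therefore

$$W_E\cap{\rm sp}\,F=\sigma^\perp\cap{\rm sp}\,F. \tag{5}$$

*Case 1: $\dim E\ge2$.* Let $R=\mathbb R_+x$ be an extreme ray of $E$ and put $\pi:=\pi_R$. For $s\in{\rm ri}\,F^\triangle$ we have $\pi(F)=\pi(K)\cap s^\perp$. So $\pi(F)$ is closed and pointed, and is generated by its extreme rays. Since $R$ and $E$ are exposed, $\{0\}\ne\pi(E)\ne\pi(F)$. Thus $\pi(F)$ is not a ray.

For an extreme ray $\rho$ of $\pi(F)$, the set $F_1:=F\cap\pi^{-1}(\rho)$ is therefore a proper face of $F$ containing $R$. By induction, (b) holds for $F_1$, so $\rho=\pi(F_1)\subset{\rm sp}\,F$. It follows that $\pi({\rm sp}\,F)\subset{\rm sp}\,F$.

The projection $\sigma-\pi\sigma$ of $\sigma$ onto $W_R\subset W_E$ thus lies in ${\rm sp}\,F$. By (5) it is orthogonal to $\sigma$, and so it vanishes. Hence $\sigma\perp\mathfrak gx$. Such vectors $x$ span $E$, so $\sigma\perp\mathfrak gy$.

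*Case 2: $\dim F=2$.* For $H\in\mathfrak g_F$ the curve $e^{tH}y$ stays in $F$, so $\langle\sigma,Hy\rangle=0$. Take $x\in{\rm ri}\,F$, take $H_i,\mu_i$ from Lemma 3(b), and put $z_i:=y-\mu_ix\ne0$.

Suppose $H_iz_i\ne0$. Then $z_i$ and $H_iz_i$ form an orthogonal basis of ${\rm sp}\,F$, so ${\rm ri}\,F$ contains a point $\alpha z_i+\beta H_iz_i$ with $\alpha\beta\ne0$. Lemma 1(a), with $z=-\beta z_i$ and $\lambda=-\alpha/\beta$, gives $H_i\in\mathfrak g_F$. This is impossible.

Thus $(H_i)_F$ is a skew-adjoint mapping of a plane with nonzero kernel, and so it vanishes. Hence $\sigma\perp\mathfrak gy$. (Di Scala and Olmos [3] use a diagonalization in a similar way.)

*Case 3: $\dim E=1$ and $\dim F\ge3$.* Let $Y$ be the set of points $y$ that fall under this case. We may assume that $Y$ is not a null subset of $\partial F$.

We first show that the extreme rays of $K$ form countably many orbits. If $R=\mathbb R_+x$ is an extreme ray, regularity gives ${\rm sp}\,R+{\rm sp}\,R^\triangle=(\mathfrak gx)^\perp$. The mapping $(g,u)\mapsto gu$ on $G\times(\mathfrak gx)^\perp$ is a submersion near $(I,x)$. Hence $G({\rm ri}\,R-{\rm ri}\,R^\triangle)$ has nonempty interior. By uniqueness of Moreau's decomposition, different orbits give disjoint sets, and countability follows.

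Consequently $Y\cap\mathbb R_+Gx$ is not null for some unit vector $x\in K$. By averaging, choose a $G$-fixed point $e\in{\rm int}\,K^*$, and put $p:=P_Fe\neq0$. The unit vectors of $Y\cap\mathbb R_+Gx$ lie in

$$\Sigma:=\{z\in{\rm sp}\,F:\ \|z\|=1,\ \langle p,z\rangle=\langle e,x\rangle\}.$$

So $\Sigma$ is a sphere of dimension $\dim F-2\ge1$, and these vectors form a non-null subset of it. Every $G$-invariant polynomial is constant on this subset and hence, by analyticity, on $\Sigma$. Invariant polynomials separate the orbits of a compact group. Therefore $\Sigma\subset Gx\cap{\rm sp}\,F\subset F$. The center of $\Sigma$ is a positive multiple of $p$, and so $p\in{\rm ri}\,F$.

By regularity, $W_F={\rm sp}\,F+\mathfrak gp$. Both summands are orthogonal to $e-p$. For $y\in Y$ we have $\mathfrak gy\subset W_F$ and $e\perp\mathfrak gy$, so $p\perp\mathfrak gy$. The nonzero vector $p-\langle p,y\rangle y/\|y\|^2$ of ${\rm sp}\,F$ is therefore orthogonal to $W_E=\mathbb Ry+\mathfrak gy$. By (5) it is a multiple of $\sigma$. This proves (4). ∎

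**Proof of Proposition 1.** *Part I: (ii) implies (i).* The subspace ${\rm lin}\,K$ is $G$-invariant. Replacing $K$ by $K\cap({\rm lin}\,K)^\perp$, we may assume that $K$ is pointed. Suppose that there are unit vectors $y_k\in K$ whose faces $F_{y_k}$ lie in pairwise different orbits.

For a nonzero face $F$ and $f\in{\rm sp}\,F$, let $d_F(f)$ be the distance from $f$ to $({\rm sp}\,F)\setminus F$. This function is 1-Lipschitz and is positive exactly on ${\rm ri}\,F$. By Lemma 4(a) it is invariant under the orthogonal mappings $e^{tH_F}$.

Call $F$ *attracting* if, along a subsequence, there are $z_k\in Gy_k$ and positive numbers $\varepsilon_k\to0$ with

$$\|z_k-P_Fz_k\|-\varepsilon_kd_F(P_Fz_k)<0. \tag{6}$$

The face of an accumulation point of $\{y_k\}$ is attracting. Let $F$ be an attracting face of maximal dimension. We construct a larger one.

Fix a unit vector $x\in{\rm ri}\,F$. Choose $z_k$ to minimize the left side of (6) over the compact orbit $Gy_k$, and put

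$$f_k:=P_Fz_k,\qquad r_k:=z_k-f_k,\qquad\delta_k:=\|r_k\|,\qquad d_k:=d_F(f_k).$$

Then $\delta_k<\varepsilon_kd_k$ and $f_k-d_kx\in F$. If $\delta_k=0$, then $z_k\in{\rm ri}\,F$, and this happens for at most one $k$. So we may assume $\delta_k>0$.

Let $m_k$ be the $M_F$-component of $r_k$. By regularity and Lemma 3(a), there is $H\in\mathfrak m_F$ with $\Lambda_{f_k}H=-m_k$ and with operator norm $\|H\|\le\|m_k\|/(\gamma d_k)$. For $z(t):=e^{tH}z_k$ and $t\downarrow0$, relations (3) and $\langle r_k,Hr_k\rangle=0$ give

$$\|z(t)-P_Fz(t)\|=\delta_k-t\|m_k\|^2/\delta_k+o(t).$$

Moreover $P_Fz(t)=e^{tH_F}f_k+tP_FHr_k+o(t)$, so

$$d_F(P_Fz(t))\ge d_k-t\|H\|\delta_k+o(t).$$

The minimality of $z_k$ now yields

$$\|m_k\|^2/\delta_k\le\varepsilon_k\|H\|\delta_k\le\varepsilon_k^2\|m_k\|/\gamma .$$

Thus $m_k=o(\delta_k)$, and along a subsequence $r_k/\delta_k$ converges to a unit vector $h\in W_F^\perp$. For $s\in F^\triangle$ we have $\langle s,r_k\rangle=\langle s,z_k\rangle\ge0$. Hence $h\in T_K(x)=K+W_F$.

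Write $h=\pi_Fq$ with $q\in K$. Adding $x$ to $q$, we may assume that $F':=F_q$ contains $F$. By Lemma 4(b), $h\in{\rm sp}\,F'$ and $q-h\in{\rm lin}\,T_{F'}(x)$. The first fact gives $\dim F'>\dim F$. The second gives

$$h\in{\rm ri}\,T_{F'}(x)={\rm ri}\,F'+\mathbb Rx.$$

So $x':=x+\tau h\in{\rm ri}\,F'$ for some $\tau>0$. For large $k$ we have $\delta_k/\tau<d_k$, and therefore

$$f_k+\delta_kh=\big(f_k-(\delta_k/\tau)x\big)+(\delta_k/\tau)x'\in F'+(\delta_k/\tau)x'.$$

It follows that $d_{F'}(f_k+\delta_kh)\ge\delta_kd_{F'}(x')/\tau$. Since $z_k=f_k+\delta_kh+o(\delta_k)$, the face $F'$ is attracting. This contradicts the choice of $F$.

*Part II: (i) implies (ii), and (i) passes to $K^*$.* We use only that the *exposed* faces of $K$ form finitely many orbits. This assumption is symmetric in $K$ and $K^*$. Together with compactness of $G$, it implies that any sequence of exposed faces has a subsequence of the form $g_kE$, with $E$ exposed and $g_k\to I$.

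*Step 1: every exposed face is regular.* For exposed $F$ put $C_F:=G(F-F^\triangle)$. These sets are closed and finite in number, and by Moreau's decomposition they cover $\mathcal X$.

The set $C_F$ lies in a smooth image of the vector bundle over $G/G_F$ with fiber ${\rm sp}\,F+{\rm sp}\,F^\triangle$. This bundle has dimension $\dim\mathcal X-\dim M_F+\dim\mathfrak m_F$, so $C_F$ is null unless $F$ is regular. Hence the sets $C_F$ with $F$ regular already cover $\mathcal X$.

Let $F$ be exposed, $x\in{\rm ri}\,F$ and $s\in{\rm ri}\,F^\triangle$. Then $x-s\in E-E^\triangle$ for some regular exposed face $E$. Uniqueness of the decomposition gives $x\in E$ and $s\in E^\triangle$. Thus $F\subset E\subset K\cap s^\perp=F$, and $F$ is regular.

*Step 2: if $s\in K^*$ and $F=K\cap s^\perp$, then $s\in{\rm ri}\,F^\triangle$.* Otherwise there are $s_k\in({\rm sp}\,F^\triangle)\setminus F^\triangle$ with $s_k\to s$. Fix $x\in{\rm ri}\,F$ and take Moreau's decompositions $x-s_k=x_k'-s_k'$. Then $x_k'\to x$ and $s_k'\to s$.

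Along a subsequence, $K\cap(s_k')^\perp=g_kE$ with $g_k\to I$. In the limit $x\in E$ and $s\in E^\triangle$, so $E=F$ as in Step 1. For large $k$ we have $g_k\in e^{H_k}G_F$ with $H_k\in\mathfrak m_F$ and $H_k\to0$. Hence

$$x-s_k=e^{H_k}u_k,\qquad u_k\in F-F^\triangle,\qquad u_k\to x-s. \tag{7}$$

The mapping $(H,u)\mapsto e^Hu$ on $\mathfrak m_F\times({\rm sp}\,F+{\rm sp}\,F^\triangle)$ has injective differential at $(0,x-s)$. Indeed, if $H(x-s)+v=0$ with $v\in{\rm sp}\,F+{\rm sp}\,F^\triangle$, then $\Lambda_xH=\Lambda_sH$. By (3) and (1),

$$\|\Lambda_xH\|^2=\langle Hs,Hx\rangle\le0,$$

so $H=0$ and $v=0$. The mapping is therefore locally injective, and (7) forces $u_k=x-s_k$ for large $k$. This gives $s_k\in F^\triangle$, a contradiction.

Step 2 shows that all faces of $K^*$ are exposed, and by symmetry so are all faces of $K$. In particular $K^*$ satisfies (i).

*Step 3: $K+W_F$ is closed for every face $F$.* Let $x\in{\rm ri}\,F$ and $T:=\pi_F(T_K(x))$. This is the dual cone of $F^\triangle$ within ${\rm sp}\,F^\triangle$, so it is closed and pointed. It suffices to show that every extreme ray $\rho$ of $T$ lies in $\pi_F(K)$.

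By Straszewicz's theorem [14, Theorem 18.6], applied to a compact base of $T$, the ray $\rho$ is a limit of exposed rays $\rho_k=T\cap s_k^\perp$ with $s_k\in F^\triangle$. Since $\rho_k\ne\{0\}$, we have $s_k\notin{\rm ri}\,F^\triangle$. By Step 2, the face $K\cap s_k^\perp$ strictly contains $F$.

Along a subsequence this face equals $g_kE$ with $g_k\to I$, and $\dim E>\dim F$. Take $y\in E\setminus F$. Then $\pi_Fy\ne0$, because $F$ is exposed. Since $\pi_F(g_ky)\in\rho_k$, the limit $\pi_Fy$ generates $\rho$.

Steps 1–3 and Lemma 2 give (ii). ∎

## 4 Discussion of properties (A) and (B)

**Proposition 2** *Suppose that* (i) *holds and $(P)$ is saturated. Then* (A) *holds, and $(D)$ has an optimal solution if ${\rm val}(P)$ is finite.*

**Proof.** Let $(P)$ or $(D)$ be feasible. Suppose first that some $\bar y$ satisfies $A^*\bar y\in K^*$ and $\langle b,\bar y\rangle>0$. Then $(P)$ is infeasible, so $(D)$ is feasible, and it is unbounded along $\bar y$. Both values are $+\infty$.

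Suppose now that there is no such $\bar y$. Put

$$N:=\{(A^*y,\langle b,y\rangle):y\in\mathcal Y\},\qquad Q:=(K^*\times\mathbb R_+)+N.$$

We show that $Q$ is closed. Take $s\in{\rm ri}(S\cap K^*)$ and put $V:=\mathbb Rs+\mathfrak gs$. By Proposition 1 the cone $T:=K^*+V$ is closed. By (2), $V\times\{0\}\subset N$, so $Q=(T\times\mathbb R_+)+N$.

Let $(q+v,\tau)\in N$ with $q\in K^*$, $v\in V$ and $\tau\ge0$. Then $(q,\tau)\in N$, so $\tau=0$ and $q\in S\cap K^*$. By the choice of $s$, we have $s-\varepsilon q\in K^*$ for some $\varepsilon>0$, and hence $-(q+v)\in T$. Thus $(T\times\mathbb R_+)\cap N$ is a subspace. The sum of a closed convex cone and a subspace that meet in a subspace is closed [14, Corollary 9.1.3]. So $Q$ is closed.

Consequently $Q$ is the dual of the cone

$$C:=\{(x,t)\in K\times\mathbb R_+:\ Ax+tb=0\}.$$

If ${\rm val}(P)=-\infty$, weak duality gives the result. Otherwise let $\alpha\le{\rm val}(P)$ be real. Then $\langle c,x\rangle-\alpha t\ge0$ on $C$. For $t>0$ this is immediate. For $t=0$ it holds because either $(D)$ is feasible, or $(P)$ is feasible and bounded below.

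Thus $(c,-\alpha)\in Q$. This means that some $y$ satisfies $A^*y+c\in K^*$ and $\langle b,y\rangle\ge\alpha$, and both assertions follow. ∎

**Proposition 3** *Suppose that* (i) *fails. Then there are saturated problems over $K$ with primal and dual values $(0,-\infty)$ and $(+\infty,0)$, and a saturated problem over $K\times\mathbb R_+$ with values $(1,0)$.*

**Proof.** By Proposition 1 and Lemma 2, there is a face $F$ of $K^*$ such that $K^*+\mathbb Rs+\mathfrak gs$ is nonclosed for every $s\in{\rm ri}\,F$. By averaging, choose $s\in{\rm ri}\,F$ fixed by $G_F$, and put $V:=\mathbb Rs+\mathfrak gs$.

If $\lambda s+Hs\in K^*$, then Lemma 1(b) gives $H\in\mathfrak g_F$, and so $Hs=0$. Hence $V\cap K^*\subset\mathbb Rs$, and the space $V$ satisfies (2).

Let $\Pi:\mathcal X\to V$ be the orthogonal projection, and take $a\in{\rm cl}(K^*+V)\setminus(K^*+V)$. Then $\langle a,x\rangle\ge0$ on $K\cap V^\perp$. Also, $v+\eta a\in K^*$ with $v\in V$ implies $\eta\le0$. Consider the problems

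$$\begin{aligned}
&{\rm Min}\ \langle a,x\rangle&&\text{subject to }\ \Pi x=0,\ x\in K;\\
&{\rm Min}\ 0&&\text{subject to }\ \Pi x=0,\ \langle a,x\rangle+1=0,\ x\in K;\\
&{\rm Min}\ t&&\text{subject to }\ \Pi x=0,\ \langle a,x\rangle-t+1=0,\ (x,t)\in K\times\mathbb R_+.
\end{aligned} \tag{8}$$

Their spaces $S$ are $V$, $V$ and $V\times\{0\}$, so they are saturated. Their optimal values are $0$, $+\infty$ and $1$.

The first dual requires $v+a\in K^*$ with $v\in V$, so it is infeasible. The other two maximize $\eta$ subject to $v+\eta a\in K^*$, with the additional constraint $\eta\le1$ in the third. Both have value $0$. ∎

**Proof of Theorem 1.** Proposition 1 gives the equivalence of (i) and (ii). If $K$ satisfies (i), so does $K\times\mathbb R_+$, and Proposition 2 gives (iii), (iv) and attainment. If (i) fails, Proposition 3 shows that (iii) and (iv) fail and supplies the stated problems. ∎

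**Example 1** The cone $\mathcal S^p_+$ of positive semidefinite matrices has $p+1$ orbits of faces under conjugation by $O(p)$. More generally, every symmetric cone satisfies (i) for the automorphism group of its Euclidean Jordan algebra (see [4]).

For an illustration, minimize $t\ge0$ subject to

$$x_3\ge(x_1^2+x_2^2)^{1/2},\qquad x_3-x_2=0,\qquad x_1-t+1=0.$$

The primal value is $1$ and the dual value is $0$. Rotating $s=(0,-1,1)$ about the axis of the Lorentz cone produces the equation $x_1=0$. Once it is appended, both values equal $1$.

**Example 2** Let $K$ be the epigraph of a norm on real $p\times q$ matrices, $p,q\ge2$, that is invariant under $G=O(p)\times O(q)$. By a theorem of Biliotti, Ghigi and Heinzner [1, Theorem 0.1], the orbits of faces of the unit ball under the identity component of $G$ correspond bijectively to the orbits, under a finite group, of faces of its section by the diagonal matrices.

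Hence (A) holds for all saturated problems iff the norm is polyhedral on diagonal matrices. This includes the spectral, nuclear and Ky Fan norms. For this group it excludes the Schatten $r$-norms with $1<r<\infty$.

**Example 3** Compactness of $G$ is needed for both implications between (i) and (iii). For a nonorthogonal group, (2) is read with the adjoint $H^*$ in place of $H$.

First, let positive diagonal matrices act on $\mathcal S^2_+$ by congruence. There are finitely many orbits of faces. However, $V:=\mathbb R\,{\rm diag}(1,0)$ satisfies (2), and $\mathcal S^2_++V$ is not closed. So the problems (8) are saturated and have duality gaps.

Second, let $K$ be a product of two three dimensional Lorentz cones. Let $G$ be generated by simultaneous rotations through a common angle and by separate positive scalings of the factors. The faces that are products of two rays form infinitely many orbits. However, if a problem is saturated and $(s_1,s_2)\in S\cap K^*$, the scalings put $(s_1,0)$ and $(0,s_2)$ in $S\cap K^*$. The problem is then saturated for $SO(2)\times SO(2)$, and (A) holds by Theorem 1.

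## References

[1] L. Biliotti, A. Ghigi and P. Heinzner, Invariant convex sets in polar representations, *Israel J. Math.*, 213: 423–441, 2016; arXiv:1411.6041.

[2] J.M. Borwein and H. Wolkowicz, Facial reduction for a cone-convex programming problem, *J. Austral. Math. Soc. Ser. A*, 30: 369–380, 1981.

[3] A.J. Di Scala and C. Olmos, Variationally complete representations are polar, *Proc. Amer. Math. Soc.*, 129: 3445–3446, 2001.

[4] J. Faraut and A. Korányi, *Analysis on Symmetric Cones*, Oxford University Press, 1994.

[5] M.S. Gowda and J. Tao, On the bilinearity rank of a proper cone and Lyapunov-like transformations, *Math. Program.*, 147: 155–170, 2014.

[6] H. Hu, An exact dual for second-order cone programming using only Lorentz-cone constraints, arXiv:2609.06757, 2026.

[7] V. Klee, Some characterizations of convex polyhedra, *Acta Math.*, 102: 79–107, 1959.

[8] B.F. Lourenço, A weak constraint qualification for conic programs and a problem on duality gap, arXiv:1504.05630, 2015.

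[9] H. Mirkil, New characterizations of polyhedral cones, *Canad. J. Math.*, 9: 1–4, 1957.

[10] G. Pataki, Strong duality in conic linear programming: facial reduction and extended duals, arXiv:1301.7717, 2013.

[11] I. Pólik and T. Terlaky, Exact duality for optimization over symmetric cones, AdvOL Report 2007/10, McMaster University, 2007.

[12] M.V. Ramana, An exact duality theory for semidefinite programming and its complexity implications, *Math. Program.*, 77: 129–162, 1997.

[13] M.V. Ramana, L. Tunçel and H. Wolkowicz, Strong duality for semidefinite programming, *SIAM J. Optim.*, 7: 641–662, 1997.

[14] R.T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[15] G. Rudolf, N. Noyan, D. Papp and F. Alizadeh, Bilinear optimality constraints for the cone of positive polynomials, *Math. Program.*, 129: 5–31, 2011.

[16] A. Shapiro and A. Nemirovski, Duality of linear conic problems, preprint, Georgia Institute of Technology, 2003.

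[17] L. Tunçel and H. Wolkowicz, Strong duality and minimal representations for cone optimization, *Comput. Optim. Appl.*, 53: 619–648, 2012.

[18] C. Zălinescu, On duality gap in linear conic problems, *Optim. Lett.*, 6: 393–402, 2012.
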